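# A Short Convergence Proof for Deterministic Policy Gradient Primal-Dual Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Rozada, Ding, Marques, and Ribeiro on constrained Markov decision processes (MDPs) with continuous states and actions. It asserts that their deterministic policy gradient primal-dual (D-PGPD) method converges linearly to a neighborhood of a regularized saddle point. We give a short, self-contained proof that uses no duality theory. A saddle point is obtained from policy iteration and the intermediate value theorem, and convergence follows from three inequalities for one auxiliary function. The printed theorem is false because its potential omits a factor $1-\gamma$ on the multiplier term. We restore this factor, show that no other weight works, and prove the theorem with the original rate and constants for every step-size.

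## 1 Introduction

A constrained MDP asks for a policy that maximizes one value function while keeping another above a threshold [Altman, 1999]. In control applications the spaces are often continuous, and the policy should be deterministic. Rozada et al. [2025], cited below as [R], proposed D-PGPD for this setting. Their main result, [R, Theorem 2], bounds the distance from the last iterate to a saddle point of a regularized Lagrangian.

Two features of its proof prompt this work. First, the saddle point is derived from a zero duality gap theorem. That theorem rests on perturbation duality and on the convexity theorem of Feinberg and Piunovskiy [2019], which extends Lyapunov's convexity theorem. This route requires a non-atomic MDP, which [R, Theorem 2] does not assume. Its last step, [R, Lemma 13], also takes the optimal multiplier to be zero, which fails when the unconstrained maximizers are infeasible. Second, the primal and dual updates are analyzed separately, and a factor $1-\gamma$ is lost when the two estimates are combined.

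We make three contributions.

1. We construct a saddle point from the hypotheses of the convergence theorem alone. Non-atomicity, convexity of the value image, and strong duality are not used.
2. We treat the two updates as a single maximization. This reduces the convergence analysis to the chain of inequalities (7).
3. We show that the resulting weight $1-\gamma$ is forced. The original bound on the policy error is unchanged.

Both proofs rest on the same two elementary facts, each proved in a few lines in Appendix A.

**Related work.** The only earlier proof we know for D-PGPD is that of [R]. It adapts the potential argument of Ding et al. [2023] for finite action sets; see also Müller et al. [2024]. The potential of Ding et al. already weights its two terms in the correct ratio, and their saddle point comes from a minimax theorem over occupancy measures of randomized policies. We keep two tools from this line of work: the performance difference identity [Kakade and Langford, 2002] and quadratic growth at a proximal point, used for general spaces by Ju and Lan [2022]. Taking one proximal step on a product space is standard for convex-concave problems [Nemirovski, 2004]. Our existence proof combines classical policy iteration [Puterman, 1994] with the device of varying the multiplier in a dynamic program [Beutler and Ross, 1985]. Under entropy regularization, continuity of the best response in the multiplier underlies the dual methods of Ying et al. [2022] and Lu et al. [2026].

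## 2 Preliminaries

Let $(S,A,p,r,u,b,\gamma,\rho)$ be a discounted constrained MDP with transition kernel $p$, discount factor $\gamma\in[0,1)$, and initial distribution $\rho$. The reward $r$ and the utility $u$ take values in $[0,1]$, and $b\in(0,1/(1-\gamma)]$. Thus $g:=u-(1-\gamma)b$ satisfies $|g|\le1$. As is implicit in [R], all data are Borel and $A\subseteq\mathbb R^{d_a}$ is compact and convex, with $\|a\|\le A_{\max}$ on $A$.

Let $\Pi$ be the set of Borel maps $\pi:S\to A$. For a bounded reward $f$, define
$$
V_f^\pi(s):=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kf(s_k,a_k)\,\Big|\,s_0=s\Big],\qquad
Q_f^\pi(s,a):=f(s,a)+\gamma\int V_f^\pi(s')\,p(ds'|s,a).
$$
Put $A_f^\pi(s,a):=Q_f^\pi(s,a)-V_f^\pi(s)$, which vanishes at $a=\pi(s)$, and $V_f(\pi):=\mathbb E_\rho[V_f^\pi(s)]$. The visitation distribution is $d_\rho^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s_k\in\cdot\mid\pi,\ s_0\sim\rho)$. The problem of interest is
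$$
\max_{\pi\in\Pi}\ V_r(\pi)\quad\text{s.t.}\quad V_g(\pi)\ge0. \tag{1}
$$

**Assumption 1 (Feasibility).** Some $\tilde\pi\in\Pi$ satisfies $V_g(\tilde\pi)\ge\xi>0$.

We use this assumption only to define $\lambda_{\max}:=1/((1-\gamma)\xi)$ and $\Lambda:=[0,\lambda_{\max}]$. Throughout, $f$ is *$m$-strongly concave* if $f+\frac m2\|\cdot\|^2$ is concave.

## 3 Method and Theory

Fix $\tau>0$. A subscript $\lambda$ on a value or advantage function refers to the regularized reward $r+\lambda g-\frac\tau2\|a\|^2$. The regularized Lagrangian is
$$
L_\tau(\pi,\lambda):=V_\lambda(\pi)+\frac\tau2\lambda^2, \tag{2}
$$
and $(\pi^\star,\lambda^\star)\in\Pi\times\Lambda$ is a *saddle point* if
$$
L_\tau(\pi,\lambda^\star)\le L_\tau(\pi^\star,\lambda^\star)\le L_\tau(\pi^\star,\lambda)\qquad\text{for all }(\pi,\lambda)\in\Pi\times\Lambda. \tag{3}
$$

### 3.1 Deterministic Policy Search Method

Starting from any $(\pi_1,\lambda_1)\in\Pi\times\Lambda$, D-PGPD with step-size $\eta>0$ sets $G_t:=V_g(\pi_t)+\tau\lambda_t$ and
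$$
\pi_{t+1}(s)=\operatorname*{argmax}_{a\in A}\ A^{\pi_t}_{\lambda_t}(s,a)-\frac1{2\eta}\|a-\pi_t(s)\|^2, \tag{4a}
$$
$$
\lambda_{t+1}=\operatorname*{argmin}_{\lambda\in\Lambda}\ \lambda G_t+\frac1{2\eta}(\lambda-\lambda_t)^2. \tag{4b}
$$

### 3.2 Non-Asymptotic Convergence

The next two hypotheses are [R, Assumptions 3 and 4], with the conventions explained in Section 3.3.

**Assumption 2 (Concavity).** There is $\tau_0\in[0,\tau)$ such that, with $\mu:=\tau-\tau_0$, the function $Q_\lambda^\pi(s,\cdot)$ is $\mu$-strongly concave for all $\pi\in\Pi$, $\lambda\in\Lambda$, and $s\in S$.

**Assumption 3 (Lipschitz continuity).** Let $h(s,a):=-\|a\|^2$. For all $\pi$ and $s$, the functions $Q_r^\pi(s,\cdot)$, $Q_g^\pi(s,\cdot)$, and $Q_h^\pi(s,\cdot)$ have Lipschitz constants $L_r$, $L_g$, and $L_h$.

We use the constants of [R]:
$$
C_P:=L_r+\lambda_{\max}L_g+\tau L_h+\tau\sqrt{d_a}A_{\max},\qquad C_D:=\frac{1+\tau/\xi}{1-\gamma},\qquad C_0:=C_P+C_D.
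$$
Then $Q_\lambda^\pi=Q_r^\pi+\lambda Q_g^\pi+\frac\tau2Q_h^\pi$ is $C_P$-Lipschitz in $a$, and $|G_t|\le C_D$.

**Lemma 1 (Existence of a saddle point).** Under Assumptions 1–3, $L_\tau$ has a saddle point.

The proof is in Appendix B.1. Fix any saddle point $(\pi^\star,\lambda^\star)$ and write $d_\rho^\star:=d_\rho^{\pi^\star}$. For a weight $w>0$, define
$$
\Phi_t(w):=\frac12\,\mathbb E_{d_\rho^\star}\big[\|\pi^\star(s)-\pi_t(s)\|^2\big]+\frac{w\,(\lambda^\star-\lambda_t)^2}{2(1+\eta\mu)},\qquad \Psi_t:=\Phi_t(1-\gamma). \tag{5}
$$

**Theorem 1 (Linear convergence).** Under Assumptions 1–3, for every $\eta>0$ and $t\ge0$, the iterates (4) obey
$$
\Psi_{t+1}\ \le\ \frac{\Psi_1}{(1+\eta\mu)^t}+\frac{\eta\, C_0^2}{2\mu}\ \le\ e^{-\beta_0t}\,\Psi_1+\beta_1C_0^2, \tag{6}
$$
where $\beta_0:=\eta\mu/(1+\eta\mu)$ and $\beta_1:=\eta(1+\eta\mu)/\mu$.

The constants $\beta_0$, $\beta_1$, and $C_0$ are exactly those of [R, Theorem 2]. That paper measures the distance to the nearest saddle point with visitation distribution $d^\star_\rho$. To obtain this version, apply (6) at the saddle point nearest to $(\pi_1,\lambda_1)$. Passing to the nearest one at time $t+1$ can only decrease the left-hand side.

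The proof, in Appendix B.2, adds the two objectives in (4) with the weights dictated by the performance difference identity. The resulting function $F_t$ satisfies
$$
-\Psi_t\ \le\ F_t(\pi^\star,\lambda^\star)\ \le\ F_t(\pi_{t+1},\lambda_{t+1})-(1+\eta\mu)\Psi_{t+1}\ \le\ \tfrac12\eta^2C_0^2-(1+\eta\mu)\Psi_{t+1}. \tag{7}
$$

### 3.3 Comparison with the Original Statement

We first record our conventions. We correct two evident misprints in [R]: the missing $\gamma^k$ in the visitation distribution, and the sign of the penalty in the regularized reward. Two further points are read as the proof in [R] uses them.

**(a)** The advantage in [R] is written $\bar Q-V-\frac\tau2(\|a\|^2-\|\pi(s)\|^2)$. We count the penalty on $a$ once, so that $\bar Q$ charges its first-step penalty at $\pi(s)$. The expression then equals $A_\lambda^\pi$, as [R, Lemma 7] requires.

**(b)** [R, Assumption 3] asks that $\bar Q-\tau_0\|\pi_0(s)-a\|^2$ be concave, but its discussion and proof treat this correction as $\tau_0$-strongly concave. We therefore read the coefficient as $\tau_0/2$, which gives exactly Assumption 2.

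Appendix B.4 shows that the theorem fails without either convention.

The substantive difference is that [R] asserts the bound for $\Phi_t(1)$. In [R, Appendix C.4], the primal and dual estimates are multiplied by $\eta(1-\gamma)$, and the factor $1-\gamma$ is then dropped from the dual terms. No other argument can justify this step.

**Proposition 1 (Necessity of the weight).** Fix $\gamma\in(0,1)$ and $w,K,K'>0$. Suppose that
$$
\Phi_{t+1}(w)\le Ke^{-\beta_0t}\,\Phi_1(w)+K'\beta_1C_0^2
$$
holds for every run of (4) on a non-atomic MDP with discount $\gamma$ that satisfies Assumptions 1–3. Then $K\ge\max\{w/(1-\gamma),\,(1-\gamma)/w\}$.

The proof is in Appendix B.3. Taking $K=1$ shows that the printed statement is false and that $w=1-\gamma$ is the only valid weight.

Since $\Psi_t\le\Phi_t(1)\le\Psi_t/(1-\gamma)$, Theorem 1 gives the following bounds in terms of the original potential:
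$$
\frac12\,\mathbb E_{d_\rho^\star}\big[\|\pi^\star(s)-\pi_{t+1}(s)\|^2\big]\le e^{-\beta_0t}\Phi_1(1)+\beta_1C_0^2,\qquad
\Phi_{t+1}(1)\le\frac{e^{-\beta_0t}\Phi_1(1)+\beta_1C_0^2}{1-\gamma}.
$$
The first is precisely the policy guarantee claimed in [R]. In the second, the factor $1/(1-\gamma)$ on the exponential term is optimal by Proposition 1. We do not claim that it is optimal on the constant term.

## 4 Function Approximation

The approximate method of [R] replaces $A_{\lambda_t}^{\pi_t}$ in (4a) by $A_{\lambda_t}^{\pi_t}+\delta_t$, where $\delta_t(s,a)$ is a fitting error. The chain (7) extends to it directly.

**Corollary 1 (Inexact updates).** Let Assumptions 1 and 3 hold, let $0<\mu\le\tau$, and let $(\pi^\star,\lambda^\star)$ be a saddle point. Suppose that each $A_{\lambda_t}^{\pi_t}+\delta_t$ is Borel in $s$ and is continuous and $\mu$-strongly concave in $a$. If $\mathbb E_{d_\rho^\star}[\sup_a|\delta_t(s,a)|]\le\epsilon/2$ for all $t$, then
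$$
\Psi_{t+1}\le e^{-\beta_0t}\,\Psi_1+\beta_1C_0^2+\epsilon/\mu .
$$

This is the counterpart of [R, Theorem 3]; see Appendix B.2 for the proof. Our error hypothesis is stronger, since [R] bounds only the average of $|\delta_t|$ over actions. Appendix B.4 shows that the average does not suffice.

## 5 Concluding Remarks

Strong concavity of the action-value functions plays two roles in D-PGPD. It makes the best response continuous in the multiplier, which produces a saddle point, and it contracts the potential. The convergence theorem is therefore independent of the theory of non-atomic MDPs.

## References

- E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.
- F. J. Beutler and K. W. Ross. Optimal policies for controlled Markov chains with a constraint. *J. Math. Anal. Appl.*, 112:236–252, 1985.
- D. Ding, C.-Y. Wei, K. Zhang, and A. Ribeiro. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*, 2023. arXiv:2306.11700.
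- E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 2019. arXiv:1806.06170.
- C. Ju and G. Lan. Policy optimization over general state and action spaces. arXiv:2211.16715, 2022.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Lu, M. Q. Lin, M. Chen, and S. Vaswani. Last-iterate convergence for constrained MDPs: From dual descent to primal-dual. arXiv:2610.39524, 2026.
- A. Müller, P. Alatur, V. Cevher, G. Ramponi, and N. He. Truly no-regret learning in constrained MDPs. arXiv:2402.15776, 2024.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15:229–251, 2004.
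- M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
- [R] S. Rozada, D. Ding, A. G. Marques, and A. Ribeiro. Deterministic policy gradient primal-dual methods for continuous-space constrained MDPs. *AAAI*, 2025. Numbering follows arXiv:2408.10015.
- D. Ying, Y. Ding, and J. Lavaei. A dual approach to constrained Markov decision processes with entropy regularization. *AISTATS*, 2022.

## A Supporting Lemmas

**Lemma 2 (Performance difference).** For a bounded reward $f$ and $\pi,\pi'\in\Pi$,
$$
V_f^{\pi'}(s)-V_f^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{k\ge0}\gamma^kA_f^\pi(s_k,a_k)\,\Big|\,s_0=s\Big]. \tag{8}
$$
Hence $(1-\gamma)\big(V_f(\pi')-V_f(\pi)\big)=\mathbb E_{d_\rho^{\pi'}}\big[A_f^\pi(s,\pi'(s))\big]$.

*Proof.* The $k$th summand has the same expectation as $\gamma^kf(s_k,a_k)+\gamma^{k+1}V_f^\pi(s_{k+1})-\gamma^kV_f^\pi(s_k)$, and the value terms telescope. Integrating against $\rho$ gives the second claim. ∎

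**Lemma 3 (Quadratic growth).** If $x^+$ maximizes an $m$-strongly concave function $f$ over a convex set, then $f(x)\le f(x^+)-\frac m2\|x-x^+\|^2$ on that set.

*Proof.* For $0<\theta<1$,
$$
f(x^+)\ge f\big(\theta x+(1-\theta)x^+\big)\ge\theta f(x)+(1-\theta)f(x^+)+\tfrac m2\theta(1-\theta)\|x-x^+\|^2 .
$$
Subtract $(1-\theta)f(x^+)$, divide by $\theta$, and let $\theta\downarrow0$. ∎

All maximizers used in this paper are Borel policies. Indeed, suppose $f(s,a)$ is Borel in $s$, is continuous in $a$, and has a unique maximizer $\pi(s)$. For nonempty closed $B\subseteq A$, we have $\pi(s)\in B$ exactly when $\max_Bf(s,\cdot)=\max_Af(s,\cdot)$. Both maxima are suprema over countable dense sets, so they are Borel in $s$.

## B Proofs

### B.1 Proof of Lemma 1

Let $\mathcal Q$ be the set of bounded Borel functions on $S\times A$ that are continuous and $\mu$-strongly concave in $a$. It contains every $Q_\lambda^\pi$ and is closed under uniform limits. For $Q\in\mathcal Q$, let $\Gamma Q$ be the greedy policy $s\mapsto\operatorname{argmax}_aQ(s,a)$. Applying Lemma 3 to $Q(s,\cdot)$ and $Q'(s,\cdot)$, each at the other's maximizer, and adding gives
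$$
\mu\,\|\Gamma Q-\Gamma Q'\|_\infty^2\le2\,\|Q-Q'\|_\infty. \tag{9}
$$
By Lemma 2 and Assumption 3, $V_g(\pi)$ and $V_\lambda(\pi)$ are Lipschitz in $\pi$ for the uniform norm.

*Best response.* Fix $\lambda\in\Lambda$ and let $\hat Q_\lambda:=\sup_\pi Q_\lambda^\pi$ pointwise. From any $\sigma_0\in\Pi$, define $\sigma_{k+1}:=\Gamma Q_\lambda^{\sigma_k}$ and $e_k:=\|\hat Q_\lambda-Q_\lambda^{\sigma_k}\|_\infty<\infty$. For $(\pi',\pi)=(\sigma_{k+1},\sigma_k)$, every summand in (8) is nonnegative. Keeping only the first gives
$$
V_\lambda^{\sigma_{k+1}}(s)\ \ge\ \max_aQ_\lambda^{\sigma_k}(s,a)\ \ge\ Q_\lambda^{\sigma_k}(s,\pi(s))\ \ge\ V_\lambda^\pi(s)-e_k\qquad\text{for all }\pi,\ s. \tag{10}
$$
Integrating (10) against $p(\cdot|s,a)$ yields $Q_\lambda^{\sigma_{k+1}}\ge Q_\lambda^\pi-\gamma e_k$ for all $\pi$, so $e_{k+1}\le\gamma e_k$. Hence $\hat Q_\lambda\in\mathcal Q$, and by (9), $\sigma_k$ converges uniformly to $\hat\pi_\lambda:=\Gamma\hat Q_\lambda$. Integrating (10) against $\rho$ and letting $k\to\infty$ shows that $\hat\pi_\lambda$ maximizes $L_\tau(\cdot,\lambda)$.

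*Fixed point.* Since $|g|\le1$, we have $\|\hat Q_\lambda-\hat Q_{\lambda'}\|_\infty\le|\lambda-\lambda'|/(1-\gamma)$. By (9), the map $\lambda\mapsto V_g(\hat\pi_\lambda)$ is therefore continuous. The minimizer of $L_\tau(\hat\pi_\lambda,\cdot)$ over $\Lambda$ is the projection of $-V_g(\hat\pi_\lambda)/\tau$ onto $\Lambda$. As a function of $\lambda$, this is a continuous map of the interval $\Lambda$ into itself. By the intermediate value theorem it has a fixed point $\lambda^\star$. The pair $(\hat\pi_{\lambda^\star},\lambda^\star)$ satisfies (3). ∎

### B.2 Proofs of Theorem 1 and Corollary 1

Define
$$
F_t(\pi,\lambda):=\mathbb E_{d_\rho^\star}\Big[\eta A_{\lambda_t}^{\pi_t}(s,\pi(s))-\tfrac12\|\pi(s)-\pi_t(s)\|^2\Big]+(1-\gamma)\Big[\eta G_t(\lambda_t-\lambda)-\tfrac12(\lambda-\lambda_t)^2\Big].
$$
We verify the three inequalities in (7).

*First inequality.* By Lemma 2, then (3), and then the exact expansion of the quadratic $L_\tau(\pi_t,\cdot)$,
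$$
\begin{aligned}
\frac{1}{1-\gamma}\,\mathbb E_{d_\rho^\star}\big[A_{\lambda_t}^{\pi_t}(s,\pi^\star(s))\big]
&=L_\tau(\pi^\star,\lambda_t)-L_\tau(\pi_t,\lambda_t)\\
&\ge L_\tau(\pi_t,\lambda^\star)-L_\tau(\pi_t,\lambda_t)
=G_t(\lambda^\star-\lambda_t)+\tfrac\tau2(\lambda^\star-\lambda_t)^2 .
\end{aligned}
$$
On substituting this into $F_t$, the terms in $G_t$ cancel. Since $1-\eta\tau\le1-\eta\mu\le1/(1+\eta\mu)$,
$$
F_t(\pi^\star,\lambda^\star)\ \ge\ -\tfrac12\mathbb E_{d_\rho^\star}\big[\|\pi^\star(s)-\pi_t(s)\|^2\big]-\tfrac12(1-\gamma)(1-\eta\tau)(\lambda^\star-\lambda_t)^2\ \ge\ -\Psi_t .
$$

*Second inequality.* The two brackets in $F_t$ are $(1+\eta\mu)$-strongly concave in $\pi(s)$ and $1$-strongly concave in $\lambda$, respectively. By (4), they are maximized at $\pi_{t+1}(s)$ and $\lambda_{t+1}$. Apply Lemma 3 to each. By (5), the two quadratic terms add up to exactly $(1+\eta\mu)\Psi_{t+1}$.

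*Third inequality.* We have $A_{\lambda_t}^{\pi_t}(s,a)\le C_P\|a-\pi_t(s)\|$ and $|G_t|\le C_D$. Since $cx-\frac12x^2\le\frac12c^2$, it follows that $F_t\le\frac12\eta^2(C_P^2+C_D^2)\le\frac12\eta^2C_0^2$ everywhere.

The two ends of (7) give $(1+\eta\mu)\Psi_{t+1}\le\Psi_t+\frac12\eta^2C_0^2$. Iterating and using $\sum_{k\ge1}(1+\eta\mu)^{-k}=1/(\eta\mu)$ proves the first bound in (6). The second follows from $(1+\eta\mu)^{-1}=1-\beta_0\le e^{-\beta_0}$ and $\eta/(2\mu)\le\beta_1$. This proves Theorem 1. ∎

For Corollary 1, the first and third inequalities are unchanged. In the second, apply Lemma 3 with $\eta\delta_t$ added to the first bracket. The right-hand side gains $\eta\,\mathbb E_{d_\rho^\star}[\delta_t(s,\pi_{t+1}(s))-\delta_t(s,\pi^\star(s))]\le\eta\epsilon$, which contributes at most $\epsilon/\mu$ after iteration. ∎

### B.3 Proof of Proposition 1

Take $S=[0,1]$ and $A=[-1,1]$, and let $\rho$ and every $p(\cdot|s,a)$ be uniform. Let $r=0$, $u=(1+a)/2$, and $b=\xi=1/(2(1-\gamma))$, so that $g=a/2$ and $\Lambda=[0,2]$. Up to a constant, $Q_\lambda^\pi(s,a)=\lambda a/2-\tau a^2/2$. Assumptions 1–3 hold with $\tau_0=0$, and the saddle point is $(0,0)$, uniquely up to null sets.

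Put $c:=\sqrt{1-\gamma}$ and $\omega:=1/(2c)$. A constant policy stays constant, say $\pi_t\equiv cx_t$. As long as the bounds of $A$ and $\Lambda$ are inactive, (4) reads
$$
\begin{pmatrix}x_{t+1}\\ \lambda_{t+1}\end{pmatrix}
=\begin{pmatrix}(x_t+\eta\omega\lambda_t)/(1+\eta\tau)\\ (1-\eta\tau)\lambda_t-\eta\omega x_t\end{pmatrix}
=\big(I+\eta M+O(\eta^2)\big)\begin{pmatrix}x_t\\ \lambda_t\end{pmatrix},\qquad
M:=\begin{pmatrix}-\tau&\omega\\-\omega&-\tau\end{pmatrix}.
$$
Choose $\theta<\theta'$ such that the sine is positive on $[\theta,\theta']$. Start at $(x_1,\lambda_1)=(-\cos\theta,\sin\theta)$, and set $T:=(\theta'-\theta)/\omega$. As $\eta\to0$, the linear recursion after $\lfloor v/\eta\rfloor$ steps converges, uniformly for $v\in[0,T]$, to
$$
e^{-\tau v}\big(-\cos(\theta+\omega v),\ \sin(\theta+\omega v)\big).
$$
On this compact arc, $|cx|<1$ and $0<\lambda<2$. The bounds are therefore inactive for small $\eta$.

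Let $\varphi:=(1-\gamma)\cos^2+\,w\sin^2$. Take $t=\lfloor T/\eta\rfloor$ in the assumed inequality and let $\eta\to0$. Since $\beta_0t\to\tau T$ and $\beta_1\to0$, we obtain
$$
e^{-2\tau T}\varphi(\theta')\le Ke^{-\tau T}\varphi(\theta).
$$
Letting $\tau\to0$ gives $\varphi(\theta')\le K\varphi(\theta)$. Sending $(\theta,\theta')$ to $(0^\circ,90^\circ)$ gives $w\le K(1-\gamma)$. Sending it to $(90^\circ,180^\circ)$ gives $1-\gamma\le Kw$. ∎

This example does not depend on conventions (a) and (b). It has $\tau_0=0$, and counting the penalty twice changes $M$ only by $O(\tau)$, which vanishes in the limit.

### B.4 Necessity of the Conventions and the Error Hypothesis

Keep $S$, $A$, $p$, $\rho$, $b$, and $\xi$ from Appendix B.3, and take $u\equiv1$ and $\lambda_1=0$. Then $g\equiv1/2$ and $\lambda_t=\lambda^\star=0$ for all $t$. In each example below, the policy stays at a fixed positive distance from the optimal ones. Letting $t\to\infty$ and then $\eta\to0$ contradicts the bound in question.

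*Penalty counted twice.* Let $r=(1+a)/2$, $\tau=1$, and $\tau_0=0$. The optimal action is $1/2$. The doubly penalized update uses $a/2-a^2$ and leaves $\pi\equiv1/4$ fixed.

*Coefficient $\tau_0$ in place of $\tau_0/2$.* Let $r=a^2$, $\tau=3/2$, and $\tau_0=1$. Then $\bar Q-\tau_0(\pi_0(s)-a)^2$ is affine in $a$. The regularized reward is $a^2/4$, so the optimal actions are $\pm1$. For $\eta<2$, the update leaves $\pi\equiv0$ fixed.

*Error averaged over actions.* Let $r=\max\{0,1-(1-a)/\kappa\}$ with $0<\kappa<1$, and let $\tau=\mu=1$. The optimal action is $1$. At $\pi\equiv0$, an affine least-squares fit on the actions $a\le0$ has error $\delta_t=-r$, so the approximate update leaves this policy fixed. The average of $|\delta_t|$ over $A$ is $\kappa/4$, which can be made arbitrarily small, while $\Psi_t=1/2$ for all $t$.
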